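# A Square-Root Law for Unsupervised Automata Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lutz et al. proposed to learn a deterministic finite automaton (DFA) from unlabeled data by asking for a minimal DFA that accepts at least $\ell$ and at most $u$ words of a given multi-set. We ask how large this DFA can be. The known bound is linear in the total length $L$ of the sample, which is essentially the right answer for labeled data. We show that for unlabeled data the answer is $\min\{\sqrt L,\ L/(u-\ell+1)\}$, up to logarithmic factors. In particular, every solvable instance has a solution with $O(\sqrt L\log^{5/2}L)$ states, and one can be computed in polynomial time. Over a fixed alphabet, a minimal solution can therefore be found in time $2^{\tilde O(\sqrt L)}$. Under the Exponential Time Hypothesis this is optimal up to logarithmic factors in the exponent, whereas learning from labeled data needs an almost linear exponent.

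## 1 Introduction

Exact algorithms for passive automata learning usually try the sizes $n=1,2,\dots$ until a solver finds a DFA with $n$ states that fits the data. Their cost, and the readability of their output, depend on how far this search has to go. For labeled data, the prefix tree gives a bound that is linear in the total length $L$ of the sample, and this bound is optimal up to logarithmic factors.

Lutz et al. [12] carried this approach over to unlabeled data, with anomaly detection as the main application. Their *two-bound* learner receives a multi-set of words and numbers $\ell\le u$. It returns a minimal DFA that accepts between $\ell$ and $u$ of the words. They prove that the associated decision problem is NP-complete, and they again bound the search by the size of the prefix tree. In their experiments, however, two states always sufficed.

This raises the question of how many states a mere count can force. The learner may choose which words to accept, but this freedom has limits. Words can have very long common prefixes, and multiplicities can make the set of accepted words unique.

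We make three contributions.

First, we show that every solvable instance has a solution with $O(\sqrt L\log^{5/2}L)$ states, over any alphabet and even if $\ell=u$. We construct such a solution in polynomial time. The construction chooses the accepted words together with the automaton. It rests on two lemmas about subset sums: a solution can be chosen to split a given tree only mildly, and an attainable sum remains attainable when items are merged at random.

Second, we determine the worst-case size, up to logarithmic factors, for every width $\Delta=u-\ell+1$ of the bounds. It is $\min\{\sqrt L,L/\Delta\}$. Thus, loosening the bounds has essentially no effect on the worst case until $\Delta$ reaches $\sqrt L$.

Third, we obtain an exact algorithm with running time $2^{\tilde O(\sqrt L)}$ for every fixed alphabet. Under the Exponential Time Hypothesis (ETH), we prove a matching lower bound and show that the labeled problem is strictly harder as a function of the input length.

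#### Related Work

Gold [7] established the hardness of passive learning. Lingg, de Oliveira Oliveira, and Wolf [11] gave a proof for DFAs over two letters. Our hardness proof follows their reduction from monotone satisfiability, but uses a sample of almost linear size. Lutz et al. [12] encode labels by multiplicities. The same idea appears in the work of Fish and Reyzin [5] on learning from label proportions, of which two-bound learning is a close relative. To our knowledge, neither a sublinear size bound nor a subexponential algorithm was known for two-bound learning.

For two words and $\ell=u=1$, our question is the separating words problem. There, Robson [13], Chase [3], and Bathie [1] obtained the exponents $2/5$, $1/3$, and $1/4$, respectively. These bounds concern a single pair, and our lower bound shows that they do not extend to general samples. We use Robson's idea of locating a position by a factor without short periods and a modular counter.

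Our exchange arguments rely on a lemma of Lambert [10]. Similar arguments give proximity bounds in integer programming [4]. Reserving a few items to correct residues is a standard device for dense subset sum [2, 6]. We include proofs of the forms that we need.

## 2 Preliminaries

A *sample* $\mathcal S$ is a nonempty finite multi-set of words over an alphabet $\Sigma$, and $\mathcal S(w)$ is the multiplicity of $w$. Words are always counted with multiplicity. The *length* of the sample is
$$L=\sum_w \mathcal S(w)\,(|w|+1),$$
the length of a list of all its words with separators. We assume $L\ge2$. Logarithms are binary, and $\tilde O$ hides powers of $\log L$.

Let $W(v)$ be the number of sample words with prefix $v$, and let $\mathit{Pref}(\mathcal S)$ be the set of their prefixes. Then
$$\sum_{v\in \mathit{Pref}(\mathcal S)}W(v)=L. \tag{1}$$

DFAs are complete, and their *size* is their number of states. A word $x$ has *period* $\rho\geq 1$ if $x_i=x_{i+\rho}$ whenever both letters exist. We write $\pi^\omega$ for $\pi\pi\pi\cdots$.

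We use two standard facts. Part (a) of the first is due to Lambert [10].

**Lemma 1.** *Two nonempty lists $a_1,\dots,a_r$ and $b_1,\dots,b_s$ of positive integers have nonempty sublists of equal sum if*

*(a) all $a_i\le s$ and all $b_j\le r$, or*

*(b) both lists have sum at most $U$, and $rs\ge4U$.*

*The sublists can be found in polynomial time.*

*Proof.* (a) Let $A_i$ and $B_j$ be the prefix sums. By symmetry, assume $A_r\le B_s$. For $0\le i\le r$, let $j(i)$ be least with $B_{j(i)}\ge A_i$. The $r+1$ differences $B_{j(i)}-A_i$ lie in $\{0,\dots,r-1\}$. Two of them coincide, and subtracting gives the sublists.

(b) Fewer than $2U/s\le r/2$ of the $a_i$ exceed $s/2$. Hence, at least $\lceil r/2\rceil$ of them are at most $\lceil s/2\rceil$. The symmetric statement holds for the $b_j$, so (a) applies. ∎

**Lemma 2.** *For every $t\ge1$ there is a nonempty set of primes, each of magnitude $O(t\log L)$, such that every integer in $[1,L]$ is divisible by at most a $1/t$ fraction of them.*

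*Proof.* By Chebyshev's estimates, $(P,2P]$ contains $\Omega(P/\log P)$ primes. At most $\log L/\log P$ of them divide a given integer in $[1,L]$. Take $P$ to be a sufficiently large constant times $t\log L$. ∎

## 3 Problem Formulation

We study the following problem of Lutz et al. [12].

**Problem 1 (Two-Bound DFA Learning).** The input is a sample $\mathcal S$ and integers $0\le\ell\le u\le|\mathcal S|$. A *solution* is a DFA for which the number of accepted sample words lies in $[\ell,u]$. The task is to find a solution of minimal size.

An instance is solvable if and only if some set of distinct words has total multiplicity in $[\ell,u]$. We call $\Delta=u-\ell+1$ its *width*. Even very simple instances can require many states.

**Example 1.** Let $\mathcal S=\{a^i\mid n\le i<3n\}$ and $\ell=u=1$, so that $L=n(4n+1)$. After $n$ letters, a DFA with at most $n$ states is on a cycle of some length $p\le n$. If it accepts $a^i\in\mathcal S$, it accepts a second sample word, namely $a^{i+p}$ if $i<2n$ and $a^{i-p}$ otherwise. Thus, every solution has $\Omega(\sqrt L)$ states.

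Our main result says that larger alphabets and repeated words cannot make matters much worse.

**Theorem 1.** *Every solvable instance of length $L$ and width $\Delta$ has a solution of size*
$$O\big(\min\{\sqrt L\,\log^{5/2}L,\ L/\Delta\}\big).$$
*The implied constant does not depend on the alphabet.*

The bound is tight up to logarithmic factors for all widths.

**Theorem 2.** *For all $1\le\Delta\le L$, there is a solvable instance over $\{0,1\}$ of width $\Delta$ and length at most $L$ whose solutions all have size*
$$\Omega\left(\min\left\{\frac{\sqrt L}{\log^{3/2}L},\ \frac{L}{\Delta\log^2L}\right\}\right).$$

The first bound in Theorem 1 is proved in Section 4. The second follows from the next lemma, since $\Delta\le L+1$.

**Lemma 3.** *Every solvable instance has a solution of size at most $L/\Delta+2$.*

*Proof.* Given a set $X$ of distinct sample words, call a prefix *mixed* if it extends to a word in $X$ and to a sample word outside $X$. Choose $X$ with total multiplicity $k\in[\ell,u]$ and with as few mixed prefixes as possible.

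Suppose that $v$ is mixed and $W(v)\le\Delta$. Removing all words with prefix $v$ from $X$, or adding all of them, gives totals $k_0<k<k_1$ with $k_1-k_0\le\Delta$. One of these lies in $[\ell,u]$. Both operations make $v$ unmixed and create no new mixed prefix, which is a contradiction.

By (1), there are thus at most $L/\Delta$ mixed prefixes. Take them as states, together with an accepting and a rejecting sink. ∎

For the lower bound, we adapt the reduction of [12] to arbitrary widths. A *labeled sample* is a pair of disjoint nonempty finite sets $P,N$ of words. A DFA is *consistent* with it if it accepts all of $P$ and none of $N$.

**Lemma 4.** *Let $\mathcal S$ contain each word of $P$ once and each word of $N$ exactly $|P|+\Delta$ times. The solutions for $\ell=|P|$ and $u=|P|+\Delta-1$ are exactly the DFAs consistent with $(P,N)$.*

*Proof.* Accepting any word of $N$ exceeds $u$. Without such a word, reaching $\ell$ requires all of $P$. ∎

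For a word $w$ and a bit string $y$, the *test* $[w;y]$ consists of the words $w0^{i-1}$ for $1\le i\le|y|$. The $i$-th of them is labeled positive if and only if $y_i=1$. Let $\langle x\rangle$ denote $x$ without its leading zeros.

*Proof (of Theorem 2).* Let $n=2^h\ge2$. The *shift register* is the DFA with states $\{0,1\}^h$, initial state $0^h$, and transitions $x_1\cdots x_h\xrightarrow{a}x_2\cdots x_ha$. A state is accepting if its first bit is $1$.

This DFA passes the tests $[\langle x\rangle;x]$ for all $x\in\{0,1\}^h$, so these tests form a labeled sample. In every consistent DFA, the $n$ words $\langle x\rangle$ lead to distinct states. The sample has at most $nh$ words, each shorter than $2h$. Lemma 4 turns it into a solvable instance of width $\Delta$ and length at most $2nh^2(nh+\Delta)$.

Let $n$ be the largest power of two that is at most a quarter of the minimum in the theorem. Then $h\le\log L$, and the length is at most $L/8+L/2$. If no such $n\ge2$ exists, the claimed bound is constant, and $\Delta$ copies of the empty word with $\ell=0$ suffice. ∎

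The labeled sample in this proof has length $O(n\log^2n)$ and requires $n$ states. Hence, Theorem 1 cannot be proved by fixing an arbitrary feasible labeling and then building a DFA for it.

## 4 Learning Small Automata

We compress the prefix tree by skipping long unbranched paths and by winding periodic paths around short cycles. A short cycle can merge words that leave it at different times, so the accepted words have to be chosen with care. We first prove the two subset-sum lemmas that make this possible, and then construct the automaton.

### 4.1 Choosing the Accepted Words

Consider a rooted tree in which every inner node has at least two children. The leaves have positive integer weights of total at most $L$. We write $W(X)$ for the weight of a set $X$ of leaves, and $W(v)$ for the weight of all leaves below a node $v$.

With respect to $X$, a node is *full* if all its leaves are in $X$, *empty* if none are, and *mixed* otherwise. For a mixed node $v$, let $f(v)$, $e(v)$, and $m(v)$ count its full, empty, and mixed children, and let $\deg(v)$ be their sum. Let $U(v)$ be the total weight of its full and empty children. The *cost* of $v$ is
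$$\kappa(v)=m(v)\deg(v)+\min\{f(v)e(v),\,U(v)\}\ \ge1 .$$
It will determine the length of the cycle that we need at $v$.

**Lemma 5.** *Given a set of leaves, one can compute in time polynomial in $L$ a set $X$ of the same weight with*
$$\sum_{v\text{ mixed}}\frac{\kappa(v)}{W(v)}=O(\log^3L).$$

*Proof.* Number the leaves from left to right, and put $\Phi(X)=\sum_{i\in X}i\,W(i)\le L^2$.

An *exchange* takes pairwise incomparable nodes with mixed parents, makes some of them empty and the others full, and preserves $W(X)$. It creates no new mixed node, because all proper ancestors of these nodes were already mixed. An exchange is *improving* if it reduces the number of mixed nodes or increases $\Phi$. Every sequence of improving exchanges has length $O(L^3)$.

A node has *level* $c$, a power of two, if $c/2<W(v)\le c$. It has at most one child of the same level. The mixed nodes of level $c$ therefore form disjoint maximal downward paths, which we call *chains*. The tops of these chains are pairwise incomparable, so the chains of one level are ordered from left to right.

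An *exit* of a chain is a child of a chain node that is not itself on the chain. The exits partition the leaves below the top. Suppose that a chain of level $c$ has $D$ exits, of which $\mu$ are mixed, $A$ are not empty, and $B$ are not full. Then $2\le D\le c$ and $A,B\ge1$. The *type* of the chain is $(c,\alpha,\beta)$, where $\alpha$ and $\beta$ are the powers of two with $\alpha\le A<2\alpha$ and $\beta\le B<2\beta$.

We show that an improving exchange can be found unless
$$\mu D<48c\quad\text{for every chain of level }c, \tag{2}$$
$$\text{at most }1+\frac{8c}{\alpha\beta}\text{ chains have any given type }(c,\alpha,\beta). \tag{3}$$

Suppose that (2) fails, and set aside $\lceil\mu/2\rceil$ mixed exits. At least $\lfloor D/2\rfloor\ge D/3$ exits remain. At least $D/6$ of these are not full, or at least $D/6$ are not empty. In the first case, list the weights lost by emptying each exit set aside, and the weights gained by filling each remaining exit that is not full. Both lists have sum at most $c$, and $(\mu/2)(D/6)\ge4c$. Lemma 1(b) gives an exchange, which removes a mixed node. The second case is symmetric.

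Suppose that (3) fails for a type with $r$ chains. Then $h=\lfloor r/2\rfloor\ge4c/(\alpha\beta)$. The leftmost $h$ of these chains have at least $h\alpha$ exits that can be emptied. The rightmost $h$ have at least $h\beta$ exits that can be filled. Both lists of weight changes have sum at most $hc$, and $h\alpha\cdot h\beta\ge4hc$. Lemma 1(b) gives an exchange that moves weight from left to right, and thus increases $\Phi$.

We can therefore reach (2) and (3) in polynomial time. It remains to bound the cost. Each node of a chain $\Gamma$ has an exit among its children, so $\sum_{v\in\Gamma}\deg(v)\le2D$. Also, $m(v)\le\mu+1$, and all full or empty children are exits. Hence,
$$\sum_{v\in\Gamma}\kappa(v)\le2(\mu+1)D+\min\{AB,c\}.$$
By (2), we have $(\mu+1)D\le49c$. We also have $(\mu+1)D\le4AB$, since $\mu+1\le2\min\{A,B\}$ and $D\le2\max\{A,B\}$. So the chain costs $O(\min\{c,\alpha\beta\})$.

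By (3), all chains of one type together cost $O(c)$. Their nodes have weight above $c/2$, so each type contributes $O(1)$ to the sum in the lemma. There are $O(\log^3L)$ types. ∎

### 4.2 Subset Sums under Random Merging

The next lemma accounts for the term $U(v)$ in the cost. It allows the partition to merge many pairs, and it assumes no independence.

**Lemma 6.** *There is a constant $K\ge4$ with the following property. Consider items with positive integer weights of total $U$, and let $k$ be the weight of some subset. Take a random partition of the items in which any two distinct items share a class with probability at most $1/(KU)$. Then, with probability at least $1/2$, some union of classes has weight exactly $k$.*

*Proof.* We show that the failure probability is $O(1/K)$. Let $D\le U$ be the number of items. Call an item *isolated* if it forms a class by itself. If $D^2\le10^5U$, then all items are isolated except with probability $O(1/K)$.

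So assume $D^2>10^5U$, and put $\lambda=\lceil2U/D\rceil$ and $\tau=\lfloor D/8\rfloor$. Then
$$\lambda\le3U/D,\qquad \tau\ge D/16,\qquad 10\lambda\le\tau,\qquad \sqrt U\le\tau .$$
An item is *light* if its weight is at most $\lambda$, *heavy* if its weight exceeds $\tau$, and *medium* otherwise. At least $D/2$ items are light, and at most $U/\tau\le8\lambda$ are heavy. A given item fails to be isolated with probability at most $D/(KU)$. This implies:

($*$) All items of a fixed set of $O(\lambda)$ items are isolated, except with probability $O(1/K)$.

We proceed in five steps. The first three do not depend on the partition.

*Step 1: Balancing.* Choose a set $X$ of weight $k$ that maximizes the smaller of the numbers of light items inside and outside $X$.

Suppose that this number is at most $2\lambda$. The claim is invariant under taking complements, so assume that $X$ contains at most $2\lambda$ light items. More than $\tau+2\lambda$ light items then lie outside $X$. If $X$ contained $\lambda$ medium items, we could apply Lemma 1(a) to these and to $\tau$ light items outside $X$. Swapping the two sublists would add a light item to $X$ and leave more than $2\lambda$ outside, contrary to the choice of $X$. Hence $|X|\le11\lambda$, and ($*$) finishes the proof.

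From now on, more than $2\lambda$ light items lie on each side of $X$.

*Step 2: Correcting small errors.* Let $\sigma(i)$ be the change of $W(X)$ caused by toggling item $i$. Start with $C=\emptyset$ and $R=\{0\}$. As long as there are a light item $i\notin C$ and $r\in R$ with $r+\sigma(i)\in[-\lambda,\lambda]\setminus R$, add $i$ to $C$ and $r+\sigma(i)$ to $R$. At the end, $|C|\le2\lambda$, and every element of $R$ is the change caused by toggling some subset of $C$.

Let $J$ be the set of light items outside $C$, and let $g\le\lambda$ be the greatest common divisor of their weights. We claim that
$$g\mathbb Z\cap[-\lambda,\lambda]\subseteq R. \tag{4}$$
By Step 1, the numbers $\sigma(i)$ with $i\in J$ take both signs. So every multiple of $g$ is a sum of such numbers, with repetitions allowed. Given such a sum with value in $[-\lambda,\lambda]$, order its terms as follows. While terms of both signs remain, take a positive one if the current sum is at most $0$, and a negative one otherwise. Then take the remaining terms. All partial sums lie in $[-\lambda,\lambda]$. By the stopping rule and induction, they all lie in $R$. This proves (4).

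*Step 3: Correcting residues.* Let $M^-$ and $M^+$ be the sets of medium items inside and outside $X$, respectively. For each sign, build $C^\pm\subseteq M^\pm$ by adding items as long as some item enlarges the set of subset sums modulo $g$. Then $|C^\pm|\le g-1$. The final set of subset sums contains $0$ and is invariant under adding the weight of any item of $M^\pm\setminus C^\pm$. It therefore contains the subgroup of $\mathbb Z_g$ that these weights generate. Thus:

($**$) Every subset of $M^\pm\setminus C^\pm$ can be extended by items of $C^\pm$ to a set whose weight is divisible by $g$.

*Step 4: The partition.* By ($*$) and Markov's inequality, the following hold except with probability $O(1/K)$:

1. All heavy items and all items of $C\cup C^-\cup C^+$ are isolated.
2. At most $D/8$ items are not isolated. (The expected number is at most $D/K$.)
3. The sum of $W(i)W(j)$ over all ordered pairs $i\ne j$ that share a class is at most $U$. (Its expectation is at most $U/K$.)

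Fix such a partition. Let $J_1$ be the set of isolated items of $J$. Then $|J_1|\ge D/2-2\lambda-D/8\ge D/4$, so $W(J_1)\ge2g\tau$.

Let $Q_1,\dots,Q_s$ be the classes that remain after removing $J_1$ and the items in condition 1. They contain no heavy item. By condition 3, $W(Q_t)^2\le\tau W(Q_t)+U$, and so $W(Q_t)\le\tau+\sqrt U\le2\tau$.

*Step 5: Reaching the target.* For $0\le t\le s$, let $Y_t$ consist of $Q_1\cup\dots\cup Q_t$, the heavy items of $X$, the set $C\cap X$, and subsets of $C^-$ and $C^+$. By ($**$), these two subsets can be chosen so that $g$ divides both $W(M^-\setminus Y_t)$ and $W(M^+\cap Y_t)$. For $t=0$ we take no item of $C^+$, and for $t=s$ we take all of $C^-$.

All weights in $J$ are multiples of $g$, so $W(Y_t)\equiv k\pmod g$. Moreover, $Y_0\subseteq X\subseteq Y_s\cup J_1$, and
$$W(Y_t)-W(Y_{t-1})\le2\tau+2(g-1)\tau\le W(J_1).$$
Hence, there is a first $t$ with $W(Y_t)\ge k-W(J_1)$, and it satisfies $W(Y_t)\le k$.

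Add items of $J_1$ to this $Y_t$ until the weight is at least $k$. The excess is a multiple of $g$ smaller than $\lambda$. By (4), toggling a subset of $C$ removes it. The resulting set has weight $k$ and is a union of classes. ∎

### 4.3 Compressing the Prefix Tree

A *detector* for a word $y$ is a partial DFA with a distinguished end state, which has no outgoing transitions and is reached by the run on $y$. Its behavior on other words is irrelevant. The following lemma is a variant of Robson's technique [13]; see also [3, Lemma 4.1].

**Lemma 7.** *Let $|x|\le L$, and let $d\ge1$ be an integer. One can compute a factorization $x=yz$ and a word $\pi$ with $1\le|\pi|\le d$ such that $z$ is a prefix of $\pi^\omega$, together with a detector for $y$ with $O(d+|x|\log L/d)$ states. The running time is polynomial in $L$ and $d$.*

*Proof.* If $|x|\le2d$, take $y=x$, a path as the detector, and any letter as $\pi$. Otherwise, call a factor of length $2d+1$ a *window*, and call it *aperiodic* if it has no period at most $d$. Let $y$ be the longest prefix of $x$ that ends with an aperiodic window, or the empty word if there is none.

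If $z$ is empty, any letter serves as $\pi$. Otherwise, the first window that ends in $z$ has a period $\rho\le d$. This period extends letter by letter to the end of $x$. Indeed, suppose that it holds up to position $t-1$. The window ending at $t$ has a period $\rho'\le d$, and so
$$x_t=x_{t-\rho'}=x_{t-\rho'-\rho}=x_{t-\rho}.$$
Hence, $z$ has the required form.

The empty word has a detector with one state. If $y$ is nonempty, let $s$ be the starting position of its final window. Since this window is aperiodic, its occurrences are more than $d$ positions apart. So at most $|x|/d$ of them start at positions $s'<s$. Lemma 2 with $t=|x|/d+1$ gives a prime that divides none of the differences $s-s'$. Let $p$ be its least multiple exceeding $2d$. Then $p=O(d+|x|\log L/d)$.

The detector stores the position modulo $p$ and one flag. At each position congruent to $s$, it starts comparing the input with the window, and the flag records whether all letters have matched so far. The comparisons do not overlap. The first successful one starts at $s$, and it leads to the end state. ∎

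We now define a tree $T$ whose leaves correspond to the distinct sample words, weighted by multiplicity. Append an end marker $\#\notin\Sigma$ to each sample word, and put
$$\theta=\sqrt L/\log^{3/2}L.$$
The nodes of $T$ are certain prefixes of the marked words, and the root is the empty word. A node $v$ is a leaf if only one distinct marked word extends it. Otherwise, let $vx_v$ be the longest common prefix of the marked words that extend $v$. It does not contain $\#$. There are two cases.

- If $W(v)>\theta$, then $v$ is *large*. Its children are those words $vx_va$, with $a\in\Sigma\cup\{\#\}$, that are prefixes of marked words.
- If $W(v)\le\theta$, then $v$ is *small*. Apply Lemma 7 to $x_v$ with $d_v=\lceil\theta/W(v)\rceil$ to obtain $x_v=yz$ and $\pi$. After $vy$, each marked word below $v$ follows $\pi^\omega$ for some number $t\ge|z|$ of letters. It then deviates with a symbol $a\in\Sigma\cup\{\#\}$. Each pair $(t,a)$ that occurs defines a child of $v$, namely the prefix that ends with this deviation.

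In both cases, the children partition the words below $v$ and properly extend $vx_v$. There are at least two children, because $vx_v$ has two different continuations.

The $|x_v|+1$ prefixes from $v$ to $vx_v$ all have weight $W(v)$. These sets of prefixes are disjoint for distinct inner nodes. Thus, (1) gives
$$\sum_{v\text{ inner}}W(v)\,(|x_v|+1)\le L. \tag{5}$$

### 4.4 Constructing the Automaton

Fix a set $X$ of leaves of $T$. For every mixed node $v$, we build a partial DFA called its *component*. Each child of $v$ gets a *port*, which is a pair of a state and a symbol.

- If $v$ is large, the component is a path that reads $x_v$. The port of $vx_va$ consists of the last state and $a$.
- If $v$ is small, the component depends on a prime $p$. It consists of the detector for $y$ and a cycle that reads $\pi^p$, with states $0,\dots,p|\pi|-1$. State $0$ is identified with the end state of the detector. The child $(t,a)$ has the port $(t\bmod p|\pi|,\ a)$.

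No port is a transition of the component. For a small node, this is because $a$ differs from the next letter of $\pi^\omega$.

A component is *good* if it satisfies two conditions:

- **(G1)** No mixed child shares its port with another child.
- **(G2)** The ports of the remaining children can be declared accepting or rejecting so that the children with accepting ports have the same total weight as the full children.

To *connect* a good component, we direct the port of each mixed child to the initial state of that child's component. All other ports $(q,a)$ with $a\in\Sigma$ lead to an accepting or a rejecting sink, as declared in (G2). A port $(q,\#)$ belongs only to leaves and determines whether $q$ is accepting. Whatever remains unspecified is chosen arbitrarily.

**Algorithm 1 (Learning a small solution).**

1. Compute by dynamic programming a set of distinct sample words with total multiplicity $k\in[\ell,u]$. If there is none, report that the instance is unsolvable.
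2. Build $T$, and use Lemma 5 to obtain a set $X$ of leaves with weight $k$.
3. If the root is full or empty, return the corresponding DFA with one state.
4. For each mixed node $v$, find a good component and connect it. If $v$ is small, try all primes given by Lemma 2 for the parameter $K\kappa(v)$.
5. Return the resulting DFA, with the initial state of the root's component as its initial state.

**Theorem 3.** *Algorithm 1 runs in polynomial time. On every solvable instance, it returns a solution with $O(\sqrt L\log^{5/2}L)$ states.*

*Proof (of Theorem 3).* We first show that good components exist. For a large node, all ports are distinct, so its component is good.

For a small node $v$, choose $p$ uniformly among the primes in line 4. Two distinct children $(t,a)$ and $(t',a')$ share a port only if $a=a'$ and $p$ divides $|t-t'|\in[1,L]$. This has probability at most $1/(K\kappa(v))$. Since $\kappa(v)\ge m(v)\deg(v)$, condition (G1) fails with probability at most $1/4$.

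For (G2), suppose first that $f(v)e(v)\le U(v)$. Then $\kappa(v)\ge f(v)e(v)$. So with probability at least $3/4$, no full child shares a port with an empty child, and (G2) holds. Otherwise, $\kappa(v)\ge U(v)$. Apply Lemma 6 to the full and empty children, partitioned by their ports. It shows that (G2) holds with probability at least $1/2$. In either case, some prime gives a good component.

Next, we show that the DFA accepts exactly $k$ sample words. For a mixed node $v$, consider the sample words $vw$ such that $w$ is accepted from the initial state of the component of $v$. We claim that their number equals the weight of $X$ below $v$.

Every such suffix $w$, accepted or not, runs through the component until it reaches the port of the child to which $vw$ belongs. By (G1) and induction, each mixed child contributes the weight of $X$ below it. By (G2), the other children together contribute the weight of the full children. This proves the claim, and at the root it gives $k$.

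Finally, we count states. By (5), the components of the large nodes have at most $L/\theta$ states in total. The component of a small node has
$$O\left(\frac{|x_v|\log L}{d_v}+d_v\,\kappa(v)\log L\right)$$
states, where $\theta/W(v)\le d_v\le2\theta/W(v)$. By (5) and Lemma 5, the sum over all small mixed nodes is
$$O\left(\frac{\log L}{\theta}\sum_vW(v)|x_v|+\theta\log L\sum_v\frac{\kappa(v)}{W(v)}\right)=O\left(\frac{L\log L}{\theta}+\theta\log^4L\right).$$
For our choice of $\theta$, this is $O(\sqrt L\log^{5/2}L)$.

All weights and primes are polynomially bounded in $L$, and (G2) can be tested by dynamic programming. So the running time is polynomial. ∎

Theorem 3 and Lemma 3 together prove Theorem 1. Combining Theorem 3 with Lemma 4 for $\Delta=1$ also gives a result for labeled data with few positive words, as is typical in anomaly detection.

**Corollary 1.** *For a labeled sample of length $L$ with $s$ positive words, a consistent DFA with $O(\sqrt{sL}\log^{5/2}L)$ states can be computed in polynomial time.*

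## 5 Computational Complexity

Algorithm 1 need not return a minimal solution, but it limits the search for one. The same applies to the *single-bound* problem of [12]. There, one is given $\ell$ and $n$, and seeks a DFA of size $n$ that accepts as few sample words as possible, but at least $\ell$.

**Theorem 4.** *Problem 1 can be solved in time $2^{O(|\Sigma|\sqrt L\log^{7/2}L)}$. So can the single-bound problem, apart from the time needed to write down $n$ states.*

*Proof.* Let $n_0=O(\sqrt L\log^{5/2}L)$ be the bound of Theorem 3. Taking $\ell=u$ there shows that every attainable number of accepted words is attained with at most $n_0$ states. So it suffices to evaluate all DFAs of size at most $n_0$, or at most $\min\{n,n_0\}$ for the single-bound problem. There are $2^{O(|\Sigma|n_0\log L)}$ of them. A prescribed size is reached by adding unreachable states. ∎

We now show that the square root cannot be improved. By the sparsification lemma [9], ETH [8] implies that 3-SAT has no algorithm with running time $2^{o(M)}$, where $M$ is the number of variables plus the number of clauses.

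**Theorem 5.** *Assume ETH, and let $\Sigma=\{0,1\}$. Given a sample of length $L$ and a number $n$, one cannot decide*

*(a) in time $2^{o(L/\log^2L)}$ whether a labeled sample has a consistent DFA of size at most $n$;*

*(b) in time $2^{o(\sqrt L/\log^{3/2}L)}$ whether an instance of Problem 1 has a solution of size at most $n$.*

*Proof.* We may assume that each clause has only positive or only negative literals. To achieve this, replace each literal $\neg v$ by a new variable $v'$, and add the clauses $v\vee v'$ and $\neg v\vee\neg v'$. This increases $M$ by a constant factor.

Let $h$ be least with $2^{h-3}\ge2M$, and put $n=2^h=O(M)$. A *block* is a set of four strings in $\{0,1\}^h$ that start with $1$ and share their first $h-2$ bits. Give each clause $C$ its own block $B_C$, with common prefix $b_C$. Fix a surjection $\phi_C$ from $B_C$ onto the variables of $C$. Also give each clause $C$ and each variable $v$ its own string $s_C$ or $s_v$ in $\{0,1\}^h$, starting with $1$ and outside these blocks.

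Using the tests of Section 3, the labeled sample consists of:

1. $[\langle x\rangle;x]$ for all $x\in\{0,1\}^h$;
2. $[s_C1;b_C]$ for all clauses $C$;
3. $[x1;s_{\phi_C(x)}]$ for all clauses $C$ and all $x\in B_C$;
4. the word $s_C111$ for all clauses $C$, labeled positive if and only if $C$ is positive.

Suppose that a DFA with at most $n$ states is consistent with this sample. By group 1, the states $q_x$ reached on the words $\langle x\rangle$ are distinct, so they are all of its states. Moreover, $0^{i-1}$ is accepted from $q_x$ exactly if $x_i=1$. By group 2, the letter $1$ leads from $q_{s_C}$ to some $q_x$ with $x\in B_C$. By group 3, another $1$ leads to $q_{s_v}$ for a variable $v$ of $C$. Set a variable $v$ to true if and only if the $1$-successor of $q_{s_v}$ is accepting. By group 4, this assignment satisfies every clause.

Conversely, take a satisfying assignment, and redirect the following $1$-transitions of the shift register:

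- From $s_C$, go to an $x\in B_C$ such that $\phi_C(x)$ satisfies $C$.
- From $x\in B_C$, go to $s_{\phi_C(x)}$.
- From $s_v$, go to an accepting state if $v$ is true, and to a rejecting state otherwise.

The runs on the words $\langle x\rangle$ are unchanged, since they only use transitions out of states that start with $0$. All $0$-transitions are unchanged as well. So this DFA is consistent.

With arbitrary choices, the same construction satisfies groups 1–3 for every formula. The words of group 4 are distinct, and they are the only ones with a $1$ in position $h+2$. Hence, no word ever receives both labels.

The sample has $O(M\log M)$ words of length $O(\log M)$. Its length is thus $O(M\log^2M)$, which proves (a). Lemma 4 with $\Delta=1$ gives an equivalent instance of Problem 1 of length $O(M^2\log^3M)$, which proves (b). ∎

The NP-hardness proof in [12] can square the length of the sample. Theorems 4 and 5(a) show that this is essentially unavoidable.

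**Corollary 2.** *Assume ETH, and let $\eta>0$. No polynomial-time many-one reduction from the problem in Theorem 5(a) to the decision version of Problem 1 over a fixed alphabet maps samples of length $L$ to samples of length $O(L^{2-\eta})$.*

## 6 Conclusion

We have shown that bounds on the number of accepted words can force about $\min\{\sqrt L,L/\Delta\}$ states and no more, whereas labels can force almost $L$. Under ETH, the same square root separates the exponents of the running times of the two learning problems over a fixed alphabet with at least two letters.

Several questions remain. First, our size bounds differ by logarithmic factors, and we do not know whether $O(\sqrt L)$ states always suffice. Second, the size bound holds for every alphabet, but the time bound deteriorates as the alphabet grows. Third, Algorithm 1 guarantees only the number of accepted words. It would be useful to know whether its output is a good starting point for solver-based learners on real data.
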